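# SAMPLING BELOW THE RATE OF INNOVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rate of innovation is commonly taken to be the lowest rate at which a stream of Diracs can be sampled. We show that this is false for almost sure reconstruction of infinite random streams, even with a single infinitely smooth kernel and uniform samples. Consider a Poisson stream with i.i.d. weights bounded away from zero and infinity. If the weights take finitely many values, every positive sampling rate suffices. If they have a bounded density, the threshold is exactly half the rate of innovation. Between the threshold and the rate of innovation, we find the optimal exponent of the location error in the noise level, for kernels with any given number of derivatives. For integer weights, one entire, rapidly decaying kernel serves all intensities at once. The kernels are specially designed, and the decoders are not claimed to be efficient.

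## 1. INTRODUCTION

Vetterli, Marziliano and Blu [1, 2] extended the sampling theorem to signals with a finite number $\rho$ of degrees of freedom per unit of time, the *rate of innovation*. In their model one observes

$$y[n]=\langle x(t),\varphi(t-nT)\rangle ,\qquad n\in\mathbb Z, \tag{1}$$

and they recover periodic streams of Diracs and splines when $1/T$ is essentially $\rho$. Later work treats infinite streams at rates above $\rho$ [3, 4], reaches $\rho$ with several channels [5], and approaches the parameter count for other classes [6].

The rate $\rho$ is usually described as minimal, for good reasons. A continuous map from an open set of $\mathbb R^q$ to $\mathbb R^N$ is never injective if $N<q$, so a continuous kernel cannot recover all periodic streams below that rate. For finitely many parameters, stable recovery also requires as many samples as parameters [7]; see [8] for Cramér–Rao bounds.

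These arguments do not cover the first example given in [1], the Poisson process. Moreover, a footnote in [1] observes that in discrete time a location is not a true degree of freedom. We ask whether the same holds in continuous time: *what is the lowest rate at which (1) can determine an infinite random stream, and what does sampling below $\rho$ cost in noise?*

We answer both questions for Poisson streams of intensity $\mu$ with i.i.d. weights bounded away from zero and infinity. Put $\alpha=0$ if the weights take finitely many values and $\alpha=1$ if they have a bounded density, so that $\rho=(1+\alpha)\mu$. The threshold for almost sure reconstruction is $\alpha\mu$: only the weights count. For $\alpha\mu<1/T<\rho$ and noise level $\sigma\to0$, the best location error with decaying $C^r$ kernels is $\sigma^{\beta}$, where the supremum of the exponents is

$$\beta=\min\Big\{\frac1{\mu T}-\alpha,\ \frac1r\Big\}. \tag{2}$$

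For example, a unit-weight Poisson stream can be sampled at half its rate of innovation through a $C^2$ kernel, with location errors close to $\sqrt\sigma$.

Trading samples against precision is an idea of Shannon [9], developed for general encoders and decoders in [10, 11]. Here the encoder must be a smooth, time-invariant filter acting linearly on the waveform. Section 3 is inspired by the rigidity of integer-valued processes with a spectral gap [12]. Section 4 combines functions that are flat on a Cantor set, in the manner of Whitney [13], with the covering and small-ball method of embedding theory [14, 15]. Section 5 adapts the polynomial approximation behind Yomdin's quantitative Sard theorem [16].

After the definitions, we treat integer weights, then real weights and noise, and finally the lower bounds.

## 2. DEFINITIONS

A *stream* is a locally finite sum $x(t)=\sum_k c_k\delta(t-t_k)$ with distinct locations and nonzero real weights. Random streams are stationary, with on average $\mu$ Diracs per unit of time, $0<\mu<\infty$.

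Let $\mathcal K_0$ be the class of real measurable kernels with $|\varphi(t)|\le C(1+|t|)^{-2}$. For $r=1,2,\dots,\infty$, let $\mathcal K_r$ be the class of $C^r$ kernels whose derivatives of order $0$ to $r$ lie in $\mathcal K_0$.

**Definition 1.** A kernel *determines* $x$ if $x$ is almost surely equal to a measurable function of the samples (1).

**Definition 2.** Suppose that we observe $y[n]+\sigma w[n]$, where $w$ is standard white Gaussian noise independent of $x$. An estimate is $(\tau,\kappa)$-*accurate* if it gives the number of Diracs in $[0,T)$ and, in order, their locations within $\tau$ and their weights within $\kappa$. Let $p(\sigma;\tau,\kappa)$ be the infimum, over all estimators, of the probability of not being accurate. The kernel *attains the exponent* $\beta>0$ if $p(\sigma;\sigma^\beta,\kappa)\to0$ as $\sigma\to0$, for every $\kappa>0$.

Randomized estimators do no better than deterministic ones, so $p$ is nondecreasing in $\sigma$. Likewise, if $p(\sigma;\tau,\kappa)\to0$ for all fixed $\tau,\kappa>0$, then $x$ restricted to $[0,T)$ is a limit in probability of functions of the clean samples. By stationarity, the kernel then determines $x$.

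**Example 1 (Poisson streams).** The locations form a Poisson process. The weights are i.i.d., independent of the locations, and satisfy $1/B\le|c_k|\le B$. They either take finitely many values ($\alpha=0$) or have a bounded density ($\alpha=1$).

In all derivations we rescale time so that $T=1$. The intervals $[m,m+1)$, $m\in\mathbb Z$, are called *cells*.

## 3. SIGNALS WITH INTEGER WEIGHTS

We begin with the simplest case. The idea is that an arbitrarily narrow frequency band determines an integer sequence with bounded power spectrum. One sequence of samples therefore has room for infinitely many such sequences.

### 3.1. Stream of Diracs

Assume that the weights are integers, that the total absolute weight in a cell has finite variance, and that the power spectrum is bounded:

$$\operatorname{Var}\langle x,f\rangle\le S\|f\|_2^2\qquad(f\in\mathcal K_0). \tag{3}$$

For a Poisson stream, $S=\mu\,\mathbb Ec_k^2$. We write $Hv$ for the sequence $v$ filtered with the $1$-periodic frequency response $H$.

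List the half-open dyadic subintervals of $[0,1)$ as $I_1,I_2,\dots$, repeating each infinitely often. Choose smooth, even, $1$-periodic functions $0\le\chi_j\le1$, each equal to $1$ on some interval, whose supports in $[0,\frac12]$ are compact subsets of $(2^{-j-2},2^{-j-1})$.

Fekete's theorem [17] states that on a compact set of logarithmic capacity less than $1$, symmetric about the real axis, some nonzero polynomial with integer coefficients has modulus less than $1$. Proper closed subsets of the unit circle have capacity less than $1$. Hence there are a nonzero trigonometric polynomial $P_j$ with integer coefficients and a number $0<\vartheta_j<1$ such that $|P_j|\le\vartheta_j$ wherever $\chi_j\ne1$.

Put $A_j=\max|P_j|$ and

$$Q_j=\Big(1-\big(1-|P_j|^2/A_j^2\big)^k\Big)^k=R_jP_j^k .$$

Here $R_j$ is a trigonometric polynomial with $O_j(k^2)$ terms. As $k\to\infty$, $Q_j$ tends boundedly to $1$ outside the zeros of $P_j$. Fix $k=k_j$ so large that

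$$\|1-Q_j\|_{L^2[0,1]}\le 1/j,\qquad(\text{number of terms of }R_j)\cdot\vartheta_j^{2k}\le1/j. \tag{4}$$

Choose a real function $f_j$ with $\hat f_j\in C_c^\infty$ and $\|f_j-1_{I_j}\|_2\le(\vartheta_j/A_j)^k$. Define the kernel by

$$\hat\varphi=\sum_j\epsilon_j\chi_j\hat f_j ,$$

where $\epsilon_j>0$ is so small that the $j$th term and its first $j$ derivatives are bounded by $2^{-j}e^{-\xi^2}$. Then $\varphi$ is a real Schwartz function that extends to an entire function. It does not depend on the law of $x$.

To reconstruct, put $v[n]=\langle x,f_j(\cdot-n)\rangle$, and let the integer $z[n]$ be the total weight in $n+I_j$. The bands are disjoint, so filtering $y$ gives $\chi_jv$. Now

$$P_j^kz-P_j^k\chi_jv=P_j^k(1-\chi_j)z+P_j^k\chi_j(z-v).$$

The first term on the right has root mean square at most $\vartheta_j^k(\mathbb Ez[0]^2)^{1/2}$. The second has mean zero because $\chi_j(0)=0$, and by (3) its root mean square is at most $\vartheta_j^k\sqrt S$.

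Since $P_j^kz$ is integer-valued, rounding $P_j^k\chi_jv$ gives any one of its entries with error probability $O(\vartheta_j^{2k})$, uniformly in $j$. By (4), with probability $1-O(1/j)$ we obtain all the entries needed to compute $(Q_jz)[0]$.

Finally, $z[0]-(Q_jz)[0]$ has a mean that is known from the law of $x$, and variance at most $S/j^2$ by (3) and (4). A second rounding gives $z[0]$ with probability $1-O(1/j)$. Every dyadic interval occurs for arbitrarily large $j$, so its total weight is almost surely a function of $y$. The same holds for its integer shifts. We have proved

**Theorem 1.** *For every $T>0$ there is an entire Schwartz kernel that determines every stationary stream with integer weights, bounded power spectrum, and finite variance of the total absolute weight in $[0,T)$. In particular, it determines the unit-weight Poisson streams of all intensities.*

### 3.2. Bilevel Signals

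Let $x$ be the stationary $\{0,1\}$-valued signal that switches at Poisson times. Its derivative is a stream with weights $\pm1$ and covariance $\mu\delta(t)-\mu^2e^{-2\mu|t|}$, so (3) holds with $S=\mu$. Sampling $x$ with $-\varphi'$ is the same as sampling $x'$ with $\varphi$, and $x'$ determines $x$. This gives

**Proposition 1.** *For every $T>0$, one entire Schwartz kernel determines the bilevel signals with Poisson transitions, whatever the mean number of transitions per sample.*

## 4. SIGNALS WITH REAL WEIGHTS, AND NOISE

Rounding is not available for real weights. Instead, we warp time so that most locations fall in a set of small dimension, and then apply a random smooth kernel.

In this section we make the following assumption, which Example 1 satisfies.

**(H)** The stream is stationary and ergodic under the shift by $T$. The second factorial moment measure of its locations has a bounded density. The weights satisfy $1/B\le|c_k|\le B$. We put $\alpha=0$ if they lie in a known finite set, and $\alpha=1$ otherwise.

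Suppose that $\alpha\mu<1$. Fix $0\le\beta<1$ and $0<\eta<1$ with

$$D=\mu(\alpha+\beta+\eta)<1 .$$

### 4.1. The Kernel

Let

$$E=\{t:\operatorname{dist}(2^jt,\mathbb Z)\ge\eta/(4j^2)\text{ for all }j\ge1\}.$$

This set is closed and $1$-periodic, and $|[0,1)\setminus E|<\eta$.

**Lemma 1.** *There is an increasing bijection $\theta$ of $\mathbb R$, with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$, which is $C^r$ for all integers $r<1/\beta$ (so $C^\infty$ if $\beta=0$) and has the following properties.*

*(i) The image of an interval of small length $h$ has length at least $\exp(-C\log^2(1/h))$, and at least $h^{1/\beta+o(1)}$ if $\beta>0$.*

*(ii) For $\sigma\le s'\le s\le1$, the part of $\theta(E)$ in any interval of length $s$ is covered by $\sigma^{-o(1)}(s/s')^\beta$ intervals of length $s'$, uniformly as $\sigma\to0$.*

*Proof.* Let $d(t)=\operatorname{dist}(t,E)$. Mollifying indicators gives smooth periodic functions $0\le\omega_j\le1$ that vanish where $d\le2^{-j}$, equal $1$ where $d\ge2^{1-j}$, and satisfy $|\omega_j^{(l)}|\le C_l2^{jl}$. Take $\theta'$ proportional to $\sum_{j\ge1}e_j\omega_j$, where $e_j=2^{-j(1/\beta-1)}$ if $\beta>0$ and $e_j=2^{-j^2}$ if $\beta=0$. Termwise differentiation gives the smoothness.

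If $\beta>0$, then $\theta'$ is comparable to $d^{1/\beta-1}$. If $\beta=0$, then $\exp(-C\log^2(1/d))\le\theta'\le C_ld^l$ for every $l$.

The middle half of an interval of length $h$ contains a multiple of $2^{-j}$, where $h/4<2^{-j}\le h/2$. Around this point there is a subinterval of length $ch/\log^2(1/h)$ on which $d\ge ch/\log^2(1/h)$. This gives (i) and strict monotonicity.

For (ii) with $\beta>0$, the preimage of an interval of length $s$ has length at most $\sigma^{-o(1)}s^\beta$. Cut it into pieces of length $s'^\beta$. A piece that meets $E$ has an image of length $O(s')$. If $\beta=0$, the same argument covers a whole period of $\theta(E)$ by $O_l(s'^{-1/l})$ intervals, for every $l$. ∎

Fix $b\in C_c^\infty(-2,2)$ with $b=1$ on $[-1,1]$. Let $\mathcal F$ be the family of functions

$$2^{-j^2}b(2^ju-l),\qquad 2^{-j^2}u\,b(2^ju-l),\qquad j\ge2,\quad 2\le l\le2^j-2 .$$

They are supported in $(0,1)$, and their $C^r$ norms are summable for every $r$. With independent standard Gaussian variables $\xi_{l,f}$, put

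$$\psi(u)=\sum_{l\in\mathbb Z}e^{-|l|}\sum_{f\in\mathcal F}\xi_{l,f}\,f(u-l),\qquad \varphi=\psi\circ\theta . \tag{5}$$

The inner sums have uniformly bounded expected $C^r$ norms. Hence, almost surely, $\psi$ is smooth and all its derivatives are $O(e^{-|u|/2})$.

The samples are $y[n]=\sum_kc_k\psi(u_k-n)$, where $u_k=\theta(t_k)$. From now on we describe a Dirac by the pair $(u,c)$, and write $\{u\}$ for the fractional part. The warp preserves the cells.

### 4.2. The Decoder

Fix an integer $J\ge4$ and put $\varepsilon=1/J$. By the monotonicity of $p$, it suffices to consider $\sigma=2^{-Jk}$ with $k\to\infty$. For a large fixed integer $L\ge4B^4/\varepsilon^3$, put

$$M=\lceil2\log(1/\sigma)\rceil,\qquad N=LM^2 .$$

Thus $\exp(\log^4N)=\sigma^{-o(1)}$. We decode the window $[-M,N+M)$ from the samples with indices $0,\dots,N-1$. For a finite stream $z$, let $Y(z)\in\mathbb R^N$ be the vector of these samples.

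Divide $[0,N)$ into *blocks* of length $L$. The *load* of a Dirac is $\alpha+\beta$ if its location $t$ lies in $E$, and $\alpha+1$ otherwise. A block is *regular* if it contains at most $2\mu L$ Diracs, of total load at most $DL$. A stream in the window, with weights allowed by (H), is *admissible* if

- the fractional parts of its locations $t_k$ are at least $N^{-3}$ from each other and from $0$ and $1$, and
- at most $\varepsilon N$ of its Diracs lie outside regular blocks.

For the true stream, the first condition fails with probability $O(1/N)$, by the bound on the second factorial moment measure. The mean load per cell is less than $D$. By the $L^1$ ergodic theorem, we can take $L$ so large that irregular blocks contain on average at most $\varepsilon^2N$ Diracs in total. The two margins contain $o(N)$ on average. So the true stream is admissible with probability at least $1-\varepsilon-o(1)$.

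Call two admissible streams equivalent if they have the same number of Diracs and corresponding Diracs

- lie in the same square of the grid of step $\sigma$ in the $(u,c)$ plane,
- agree as to membership of $E$, and
- have equal weights, if $\alpha=0$.

Choose one *representative* from each of the finitely many classes. The decoder returns any representative $x'$ for which $Y(x')$ is within Euclidean distance $N^3\sigma/2$ of the noisy samples.

Fix a kernel with the decay noted after (5). The noise, the contribution of the Diracs outside the window, and the effect of replacing an admissible stream by its representative all have expected norm $O(N^{3/2}\sigma)$. Write $x$ for the true stream restricted to the window. Outside an event of probability $\varepsilon+o(1)$, $x$ is admissible, the decoder returns some $x'$, and

$$\|Y(x-x')\|\le N^3\sigma . \tag{6}$$

### 4.3. Stream of Diracs

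We now show that (6) forces $x'$ to be close to $x$ in most blocks. Fix an admissible $x$ and a representative $x'$, and regard the kernel as random. All $o(\cdot)$ terms below are uniform in $x$ and $x'$.

Let $z_m$ be the part of $x-x'$ in cell $m$, in warped time, shifted to $(0,1)$. The vector $Y(x-x')$ is centered Gaussian. By (5), its covariance $G$ satisfies

$$a^{\mathsf T}Ga=\sum_le^{-2|l|}\sum_{f\in\mathcal F}\Big\langle\sum_na_nz_{n+l},f\Big\rangle^2, \tag{7}$$

where $a_n=0$ outside $0\le n<N$. Put

$$h_i(s)=\big[(I+G/s^2)^{-1}\big]_{ii},\qquad \Delta=\frac{\log\det(I+G/\sigma^2)}{2\log(1/\sigma)} .$$

The numbers $h_i(s)\in(0,1]$ are nondecreasing in $s$. Diagonalizing $G$ gives

$$\Delta\log(1/\sigma)=\int_\sigma^\infty\sum_i\big(1-h_i(s)\big)\frac{ds}s . \tag{8}$$

Markov's inequality, applied to $\exp(-\|Y\|^2/(2N^6\sigma^2))$, shows that (6) has probability at most

$$e^{1/2}\det\big(I+G/(N^6\sigma^2)\big)^{-1/2}\le\sigma^{\Delta-o(N)} . \tag{9}$$

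Because the filter is time-invariant, $G$ can be far from full rank. This happens, for instance, if $x'$ is $x$ with two long segments exchanged. The next lemma shows that wherever $G$ degenerates, $x'$ consists of scaled copies of Diracs of $x$.

**Lemma 2.** *Let $\sigma$ be small and $\sigma\le s\le\sigma^\varepsilon$, and suppose that $h_i(s)\ge\varepsilon$. There is a vector $a$ with $a_i=1$ and $\|a\|^2\le1/h_i(s)$ having the following property. For every Dirac $(u',c')$ of $x'$ in the block of $i$, there is a Dirac $(u,c)$ of $x$ such that*

$$|\{u\}-\{u'\}|+|\gamma c-c'|\le\sigma^{-o(1)}s,\qquad \gamma=a_{i+\lfloor u\rfloor-\lfloor u'\rfloor},\qquad|\gamma|\ge\frac1{2B^2}.$$

*The same holds with $x$ and $x'$ exchanged.*

*Proof.* The minimum of $\|a\|^2+a^{\mathsf T}Ga/s^2$ subject to $a_i=1$ is $1/h_i(s)$. Take the minimizer. Put $l=\lfloor u'\rfloor-i$, so that $|l|<L$, and let $\nu=\sum_na_nz_{n+l}$. By (7),

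$$|\langle\nu,f\rangle|\le e^Ls/\sqrt\varepsilon\qquad(f\in\mathcal F). \tag{10}$$

In $\nu$, the Dirac $(u',c')$ appears at $\{u'\}$ with weight $-c'$, and each Dirac $(u,c)$ of $x$ appears at $\{u\}$ with weight $\gamma c$.

By Lemma 1(i), the warped fractional parts of each stream are separated from each other and from $0$ and $1$ by $d_0=\exp(-C\log^2N)$. Choose $j$ with $2^{-j}\le d_0/8<2^{1-j}$. Then $2^{(j+3)^2}=\sigma^{-o(1)}$.

Suppose that no fractional part of $x$ is within $2^{-j-1}$ of $\{u'\}$. Then the bump of level $j+3$ centered nearest to $\{u'\}$ equals $1$ there and vanishes at all other points of $\nu$. So (10) gives $|c'|\le\sigma^{\varepsilon-o(1)}$, which contradicts $|c'|\ge1/B$.

Hence some $\{u\}$ is within $2^{-j-1}$ of $\{u'\}$. The nearest bump of level $j$ equals $1$ at both points and vanishes at all others. Applying (10) to the two associated members of $\mathcal F$ bounds $|\gamma c-c'|$ and $|\gamma c\{u\}-c'\{u'\}|$ by $\sigma^{-o(1)}s$. The claims follow because $|c'|\ge1/B$ and $|c|\le B$. ∎

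We next count representatives. Let $s_j=\sigma^{j/J}$. For $1\le j\le J$, call a block *loose at step $j$* if $h_i(s_j)<\varepsilon$ for all its indices $i$. Let $\Lambda$ be the number of loose pairs (block, step).

A loose pair with $j<J$ contributes at least $(1-\varepsilon)L/J$ to $\Delta$, through the range $[s_{j+1},s_j]$ in (8). At most $N/L$ pairs have $j=J$, and $L\Lambda/J\le N$. Therefore

$$L\Lambda/J\le\Delta+2\varepsilon N . \tag{11}$$

Say that a choice among $\sigma^{-v}$ possibilities *costs* $v$. Given $x$, we describe $x'$ as follows. First give the loose pairs and the number of Diracs. For each Dirac give its cell, its membership of $E$, and the integer part of its weight (the exact weight if $\alpha=0$). There are $N^{O(N)}$ possibilities, so this costs $o(N)$. It also identifies the regular blocks of $x'$.

Then, for $j=1,\dots,J$, refine the square of each Dirac from side $s_{j-1}$ to side $s_j$. There are three cases.

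1. A Dirac outside the regular blocks costs at most $2/J$ per step. The total is at most $2\varepsilon N$.

2. A regular block that is loose at this step costs at most $DL/J+o(1)$, by Lemma 1(ii) and the definition of load.

3. For any other regular block, apply Lemma 2 with $s=s_j$. At most $4B^4/\varepsilon$ entries of $a$ have modulus at least $1/(2B^2)$. Give their indices and their values within $\sigma$. Give also $i$ and, for each Dirac of the block, its partner in $x$. Each Dirac then has only $\sigma^{-o(1)}$ possible squares. The cost is at most $4B^4/\varepsilon+o(1)$. By the choice of $L$, the total over all blocks and steps is at most $\varepsilon N+o(N)$.

The whole description costs at most $DL\Lambda/J+3\varepsilon N+o(N)$. By (11), the number of representatives with $v\le\Delta<v+1$ is at most $\sigma^{-Dv-5\varepsilon N-o(N)}$.

Multiply by (9) and sum over the integers $v\ge6\varepsilon N/(1-D)$. For small $\sigma$, outside a set of kernels of probability $\sigma^{\varepsilon N/2}$, every representative satisfying (6) has

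$$\Delta\le C_1\varepsilon N,\qquad C_1=7/(1-D). \tag{12}$$

These exceptional probabilities are summable over $\sigma=2^{-Jk}$. By Fubini's theorem, almost every kernel has the following property for all $J$: the probability over $x$ that $x$ is admissible and some representative satisfies (6) but not (12) tends to zero. Fix such a kernel.

Put $s=\sigma^{1-\sqrt\varepsilon}$. From (8) and (12),

$$\sum_i\big(1-h_i(s)\big)\le C_1\sqrt\varepsilon\,N .$$

So all but a fraction $5B^4C_1\sqrt\varepsilon$ of the blocks contain an index with $h_i(s)>1-1/(5B^4)$. For such an index, every entry of $a$ other than $a_i$ has modulus less than $1/(2B^2)$. Lemma 2 then forces $\lfloor u\rfloor=\lfloor u'\rfloor$ and $\gamma=1$. Applied in both directions, it matches the Diracs of $x$ and $x'$ in each cell of the block, with errors at most $\sigma^{1-\sqrt\varepsilon-o(1)}$ in $u$ and $c$. The matching is an order-preserving bijection, because these errors are much smaller than $d_0$.

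By averaging, some fixed cell of the window is decoded to this precision with probability at least $1-O(\sqrt\varepsilon)-o(1)$. By stationarity we may shift it to $[0,1)$. Lemma 1(i) converts errors in $u$ into errors in $t$. Since $\varepsilon$ is arbitrary, the choices $\beta=0$ and $\beta>0$ give the two parts of

**Theorem 2.** *Assume (H) and $1/T>\alpha\mu$.*

*(i) Some $C^\infty$ kernel, decaying exponentially with all its derivatives, determines $x$.*

*(ii) Let $r\ge1$ be an integer and $0<\beta<\min\{1/(\mu T)-\alpha,\,1/r\}$. Some exponentially decaying kernel in $\mathcal K_r$ satisfies $p(\sigma;\sigma^\beta,\sigma^{1-\zeta})\to0$ for every $\zeta>0$.*

For (ii), the construction is run with a slightly larger value of $\beta$.

### 4.4. Piecewise Polynomial Signals

Let $x$ be a spline of degree $R$ whose $(R+1)$th derivative is a stream satisfying (H). It has $2\mu$ degrees of freedom per unit of time when $\alpha=1$, and it grows at most polynomially. As in [1], sampling $x$ with $(-1)^{R+1}\varphi^{(R+1)}$ gives the samples of that stream with $\varphi$. Hence

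**Proposition 2.** *At any rate $1/T>\mu$, some smooth, exponentially decaying kernel determines such a spline up to a polynomial of degree at most $R$.*

## 5. LOWER BOUNDS

We now show that Theorem 2 is sharp for Poisson streams. Write $[V]_\tau$ for $V$ quantized coordinatewise with step $\tau<1/2$. In this section $h(\cdot)$ denotes differential entropy and $I(\cdot\,;\cdot)$ mutual information.

### 5.1. Polynomial Measurements

Polynomials of bounded degree cannot imitate the warp of Section 4, whatever their coefficients.

**Lemma 3.** *Let $V$ have $q$ independent coordinates in $[-B,B]$, with densities bounded by $B'$. Partition the coordinates into groups of size at most two. Let $F:\mathbb R^q\to\mathbb R^m$ be a sum of polynomial maps of degree at most $r$, each depending on one group. Suppose that its Jacobian has rank $m$ somewhere. Then*

$$I([V]_\tau;F(V))\le m\log(1/\tau)+Cq,\qquad C=C(r,B,B').$$

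*Proof.* Let $\Omega=[-B,B]^q$. For a set $U$ of $m$ coordinates, let $J_U$ be the corresponding minor of the Jacobian. Let $\Theta=\max_U\max_\Omega|J_U|>0$.

We first bound the volume of $F(\Omega)$. For each relatively open face $\Phi$ of $\Omega$, including the interior, let $W$ be its set of free coordinates. By Sard's theorem we can choose $\ell\in\mathbb R^q$ so that, for every face, $\ell_W$ is a regular value of

$$(v,\lambda)\in\Phi\times\mathbb R^m\longmapsto\lambda^{\mathsf T}\partial_WF(v).$$

Its preimage $Z_\Phi$ is an $m$-dimensional manifold, possibly empty.

Almost every $y\in F(\Omega)$ is a regular value of $F$ on every face. For such a $y$, minimize $\ell\cdot v$ over $F^{-1}(y)\cap\Omega$. The minimizer, together with its Lagrange multiplier, lies in some $Z_\Phi$. Hence

$$|F(\Omega)|\le\sum_\Phi\int_{Z_\Phi}|dF_1\wedge\dots\wedge dF_m|\le\Theta\sum_\Phi\sum_{U\subset W}\int_{Z_\Phi}|dv_U| .$$

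For almost every $v_U$, the points of $Z_\Phi$ above it are nondegenerate solutions of $|W|$ equations of degree at most $r$ in $|W|$ unknowns. By Bézout's theorem there are at most $r^q$ of them. So each last integral is at most $(2B)^mr^q$. There are $3^q$ faces and at most $2^q$ sets $U$, whence

$$h(F(V))\le\log\Theta+Cq. \tag{13}$$

Now let $U$ attain $\Theta$. Each variable occurs in at most two columns of the Jacobian, so $J_U$ has degree at most $2r$ in each variable. For a univariate polynomial $P$ of such degree, splitting it into linear factors gives $\mathbb E\log|P(V_k)|\ge\log\max_{[-B,B]}|P|-C$. Applying this to one variable at a time gives $\mathbb E\log|J_U(V)|\ge\log\Theta-Cq$.

With the other coordinates fixed, the map $v_U\mapsto F(v)$ is at most $r^m$-to-one where $J_U\ne0$. Conditioning on those coordinates and changing variables,

$$h\big(F(V)\mid[V]_\tau\big)\ge h\big(V_U\mid[V_U]_\tau\big)+\mathbb E\log|J_U(V)|-m\log r\ge m\log\tau+\log\Theta-Cq .$$

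Subtracting this from (13) proves the lemma. ∎

We use two more inequalities. If $e$ is a function of $V$, the chain rule and the Gaussian bound on entropy give

$$I([V]_\tau;F(V)+e+\sigma w)\le I([V]_\tau;F(V))+\frac{\mathbb E\|e\|^2}{2\sigma^2}. \tag{14}$$

If an estimate of $V$ computed from some data misses on average $f$ coordinates by more than $\tau$, then

$$I([V]_\tau;\text{data})\ge(q-f)\log(1/\tau)-Cq. \tag{15}$$

Indeed, $[V]_\tau$ has entropy at least $q\log(1/\tau)-Cq$. Given the estimate, it is described by the set of missed coordinates, their quantized values, and one of three choices for each other coordinate.

### 5.2. Poisson Streams

Let $x$ be as in Example 1. Take a window $[0,N)$ and a grid of step $g$, where $1/g$ is an integer. Reveal to the decoder

- the grid interval of every Dirac,
- the location and weight of every Dirac that lies outside the window or shares its grid interval with another, and
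- all weights, if $\alpha=0$.

Given this information, the remaining $K$ Diracs have independent uniform relative positions $v_k\in[0,1]$ in their intervals. If $\alpha=1$, their weights are still i.i.d. and independent of these positions. Also $\mathbb EK=\mu e^{-\mu g}N$. All mutual informations below are conditional on what was revealed, and averaged over it.

An estimator that fails with probability less than $\varepsilon$ can be rounded to countably many values and then approximated by a function of finitely many samples. After doubling $\varepsilon$ and the tolerances, we may assume that it uses only indices $|n|\le M$. Its shifts estimate all cells of the window from $m=N+2M$ samples. By the Cauchy–Schwarz inequality, the cells where it fails contain on average $O(\sqrt\varepsilon N)$ Diracs. We always let $N\to\infty$ first, so that $m/N\to1$.

*The weights need one sample each.* Let $\alpha=1$ and $\varphi\in\mathcal K_0$, and reveal all locations as well. Up to a known vector, the $m$ clean samples equal $Ac$, where $c\in\mathbb R^K$ holds the hidden weights. Suppose that $\varphi$ determines $x$. Lemma 3, applied to a maximal set of independent rows of $A$, and (15) give

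$$(\mathbb EK-f)\log(1/\tau)\le m\log(1/\tau)+C\,\mathbb EK ,$$

where $f/N$ can be made arbitrarily small. Letting $\tau\to0$ and $g\to0$ yields $\mu\le1$.

*The locations get only the remaining samples.* Suppose that $\varphi\in\mathcal K_0$ attains $\beta$, and let $Y_\sigma$ be the vector of $m$ noisy samples. Fix $g$. Since $\mathbb Ey[0]^2<\infty$,

$$I(v;Y_\sigma)+I(c;Y_\sigma\mid v)\le m\log(1/\sigma)+Cm . \tag{16}$$

By (15) with $\tau=2\sigma^\beta/g$, the first term is at least $(\beta\mu e^{-\mu g}-o(1))N\log(1/\sigma)$. For $\alpha=0$ this already gives $\beta\mu\le1$.

For $\alpha=1$, fix $\varepsilon>0$. Choose $\tau$ with $1/\log(1/\tau)<\varepsilon$, and then a noise level $\sigma_0$ at which on average at most $\varepsilon N$ weights are missed by more than $\tau$. Take $M$ large enough for both $\sigma_0$ and $\sigma$.

Write $A=A_1+A_2$, where $A_1$ keeps the $k$ singular values above $\sigma_0$. Then $\|A_2c\|^2\le\sigma_0^2B^2K$. Lemma 3, (14) and (15), at noise level $\sigma_0$, give $\mathbb Ek\ge\mathbb EK-C\varepsilon N$.

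Let $c_1$ and $c_2$ be orthonormal coordinates of $c$ in the row space of $A_1$ and in its orthogonal complement. The second moment bound on $h(c_2)$ gives $h(c_1)\ge h(c)-h(c_2)\ge-CK$. Given the locations, $Y_\sigma$ yields $c_1$ with Gaussian noise of variance at most $(\sigma/\sigma_0)^2$ in each direction. Therefore

$$I(c;Y_\sigma\mid v)\ge\mathbb Ek\,\log(\sigma_0/\sigma)-C\,\mathbb EK .$$

Insert both bounds in (16). Letting $\sigma\to0$ and then $\varepsilon,g\to0$ gives $(\beta+1)\mu\le1$. In both cases, $\beta\le1/\mu-\alpha$.

*Smoothness limits the exponent.* Suppose that $\varphi\in\mathcal K_r$ attains some $\beta>1/r$. Take $g=1/\lceil\sigma^{-1/r}\rceil$. Let $V$ consist of the hidden $v_k$ and, if $\alpha=1$, the hidden weights, so that $q=(1+\alpha)K$.

Expand $\varphi$ to order $r-1$ on each grid interval. Up to a known vector,

$$Y_\sigma=F(V)+e+\sigma w ,$$

where $F$ has the form required in Lemma 3 and

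$$|e_n|\le Cg^r\sum_k(1+|t_k-n|)^{-2}.$$

Thus $\mathbb E\|e\|^2\le C\sigma^2m$. When $q\ge m$, we make the Jacobian of $F$ have rank $m$ somewhere by adding an arbitrarily small linear map to $F$ and subtracting it from $e$. When $q<m$, the conclusion of Lemma 3 is trivial.

Fix $\tau$. Since $\sigma^\beta/g\to0$, the estimator misses on average only $f$ coordinates of $V$ by more than $\tau$, where $f/N\to0$ as $\sigma\to0$. Lemma 3, (14) and (15) give

$$(\mathbb Eq-f)\log(1/\tau)\le m\log(1/\tau)+C(\mathbb Eq+m),$$

with $C$ independent of $\sigma$ and $\tau$. Letting $\sigma\to0$ and then $\tau\to0$ yields $\rho=(1+\alpha)\mu\le1$. So below the rate of innovation, no exponent above $1/r$ is attained.

Together with Theorem 2, these three bounds give

**Theorem 3.** *Let $x$ be a Poisson stream as in Example 1, with rate of innovation $\rho=(1+\alpha)\mu$.*

*(i) If $1/T>\alpha\mu$, some kernel in $\mathcal K_\infty$ determines $x$. If $1/T<\alpha\mu$, no kernel in $\mathcal K_0$ does.*

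*(ii) Let $\alpha\mu<1/T<\rho$. For every integer $r\ge1$, the supremum of the exponents attained by kernels in $\mathcal K_r$ is*

$$\min\Big\{\frac1{\mu T}-\alpha,\ \frac1r\Big\}.$$

*Over $\mathcal K_0$ the supremum is $1/(\mu T)-\alpha$. No kernel in $\mathcal K_\infty$ attains a positive exponent.*

## 6. CONCLUSION

For the Poisson streams of Example 1, the lowest sampling rate for almost sure reconstruction is set by the weights alone. The locations can be carried by any positive surplus of samples. The size of that surplus and the smoothness of the kernel together fix the noise exponent, through (2).

We have not settled the boundary case $1/T=\mu$ for real weights, nor whether an analytic kernel can go below $2\mu$ for them. We make no claim that the sinc or Gaussian kernels work below $\rho$. The decoder of Section 4 is an exhaustive search, and finding an efficient one remains open.
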